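# BOUNDED LOSS ESTIMATES SUFFICE FOR BEST-OF-BOTH-WORLDS FEDERATED BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how small the loss estimates of a federated bandit algorithm can be. FedFTRL keeps its agents aligned by truncating importance-weighted estimates at a level of order $\sqrt t$. It then floods the removed mass through the network and restores it in one piece. We show that a constant level is enough. Our algorithm, FedCarry, updates with estimates in $[0,4]$ and keeps the excess in a queue that is averaged by gossip. On any network that mixes in $\tau$ rounds, even an adaptively chosen one, each of the $V$ agents has adversarial regret $O(\sqrt{KT/V}+\sqrt{\tau T\log K})$. Its stochastic regret is $O(\sum_{k\ne k^*}\log T/(V\Delta_k))$ plus a term independent of $T$. On every sample path, action probabilities differ by a factor $1+O(t^{-1/2})$ between agents and between consecutive rounds. We also determine, up to constants, the minimax regret under such a stability constraint. The results appear to be new even for one agent, where standard FTRL methods with this stability cannot have logarithmic regret.

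## 1 INTRODUCTION

In a multi-armed bandit problem, the learner sees only the loss of the arm it pulls. Most algorithms for adversarial losses compensate by dividing that loss by the probability of the pull. In the federated version, $V$ agents with different local losses communicate over a network and compete with the arm of least average loss. Importance weights cause a particular difficulty here, since one rare pull can move an agent's distribution far from those of the others.

Such jumps also matter in practice. A recommendation service deployed at many sites may want the sites to treat users alike. It may also want to prevent one user's reaction from abruptly cutting an item's exposure.

Existing federated algorithms let the range of their estimates grow with time. The best-of-both-worlds (BOBW) algorithm FedFTRL (Anonymous) truncates at a level of order $\sqrt t$, which keeps the agents' probabilities within a factor $3/2$. It sends the excess to all agents in *deviation records* and later adds it back without a cap. Some growth looks unavoidable: logarithmic regret requires pulling a bad arm with probability about $1/t$, and its importance weight is then about $t$. We therefore ask:

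*How low can the truncation level go, and how steady can the action distributions be, without losing the regret guarantee in either regime?*

We show that the level can be $4$. A large importance weight can be paid in bounded instalments, shared among the agents, at only a constant-factor cost in the leading regret terms.

| Settings | Algorithms | Largest estimate | Individual regret, up to constants |
|---|---|---|---|
| Stochastic | FedFTRL | order $\sqrt t$, plus corrections | $\sum_{k\ne k^*}\big(\frac{\log T}{V\Delta_k}+\frac{C_T^P}{\Delta_k\log K}\big)+A$ |
| | FedCarry | $4$ | $\sum_{k\ne k^*}\frac{\log T}{V\Delta_k}+\frac{\tau\log K}{\Delta_{\min}}$ |
| Adversarial | FedFTRL | order $\sqrt t$, plus corrections | $\sqrt{KT/V}+\sqrt{C_T^PT\log K}+A$ |
| | Qiu et al. (2026), main theorem | $KT$ | $\sqrt{\big(\frac KV+\frac{\log(KTV)}{\sqrt{1-\sigma_2}}\big)T\log K}$ |
| | FedCarry | $4$ | $\sqrt{KT/V}+\sqrt{\tau T\log K}$ |

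Table 1: Regret bounds. Here $\sigma_2$ is the second singular value of a fixed gossip matrix $P$, $D$ is the diameter, $C_T^P=\frac{\min\{\log(VT),\sqrt V\}}{1-\sigma_2}+2+D$, and $A=(DK^{1/3}+C_T^P)\log K$. One can always take $\tau=O(C_T^P)$. For symmetric $P$, Corollary 1 replaces $\tau$ by $\lceil\log(4V)/\sqrt{1-\sigma_2}\rceil$.

Our analysis bounds the length of a queue where the usual one bounds a variance. We show that an arm of probability $y$ has an average backlog of order $\tau+1/(Vy)$, with an exponential tail. Our contributions are as follows.

- We give an anytime BOBW algorithm whose updates use estimates in $[0,4]$. It needs only gossip averaging, and the network may change in response to the agents' pulls.
- We remove the additive terms from the adversarial bound of FedFTRL. With acceleration, we also remove $K$ and $T$ from the logarithm in the block length of Qiu et al. (2026).
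- We determine the minimax regret when log-probabilities may move by at most $\varepsilon/\sqrt t$ per round. The constraint adds $\Theta(\varepsilon^{-1}\sqrt T\log K)$, a cost that is unavoidable even with full information. Standard bandit FTRL pays $\Omega(\varepsilon^{-1}K\sqrt T)$, even on a fixed stochastic instance.

## 2 RELATED WORK

**Federated bandits.** Zhu et al. (2021) and Zhang et al. (2025) study heterogeneous stochastic losses on a graph. Yi & Vojnović (2023) introduced the adversarial problem and proved $O(T^{2/3})$ regret. FedFTRL is the closest work to ours, and the idea of deferring truncated mass in this problem comes from it. Qiu et al. (2026) obtain $\sqrt T$ and BOBW guarantees by freezing the distributions during blocks of accelerated gossip. Their block length grows with $\log T$. Both of these methods use a fixed gossip matrix.

**Best-of-both-worlds and stability.** We use the hybrid regularizer of Zimmert & Seldin (2020) and the self-bounding argument of Wei & Luo (2018) and Zimmert & Seldin (2021). For delayed feedback, Masoudian et al. (2022) bound how fast a probability can increase. Two-sided control is usually obtained from implicit exploration (Neu, 2015) or a log-barrier (Bubeck et al., 2018; Wei & Luo, 2018). A log-barrier of weight $\Lambda$ limits relative changes to $O(1/\Lambda)$ and costs $O(\Lambda K\log T)$. Proposition 1 shows that these devices cannot give our guarantees.

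**Carrying over clipped mass.** Saving a discarded residual for later updates is known as error feedback (Seide et al., 2014). Elesedy & Hutter (2023) apply it to clipped stochastic gradients. Averaging queues between neighbors is diffusive load balancing (Cybenko, 1989). Our tail bound uses the recursion of Lindley (1952) and an exponential drift argument as in Hajek (1982). The added difficulty here is that the payments determine the sampling probabilities, and hence the sizes of later arrivals.

## 3 PRELIMINARIES

There are $V\ge1$ agents and $K\ge2$ arms. In round $t$, each agent $v$ independently draws $k_{v,t}\sim x_{v,t}$ and observes $\ell_{v,t}(k_{v,t})\in[0,1]$. With $\bar\ell_t=\frac1V\sum_v\ell_{v,t}$, its regret is
$$R_T(v)=\mathbb E\sum_{t=1}^T\bar\ell_t(k_{v,t})-\min_k\mathbb E\sum_{t=1}^T\bar\ell_t(k).$$
In the *adversarial* regime, the losses are fixed in advance. In the *stochastic* regime, each array $(\ell_{v,t}(k))_{v,k}$ is drawn from one fixed distribution, independently of the past. We then assume a unique best arm $k^*$ and write $\Delta_k=\mathbb E[\bar\ell_t(k)-\bar\ell_t(k^*)]$ and $\Delta_{\min}=\min_{k\ne k^*}\Delta_k$.

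After the pulls of round $t$, a doubly stochastic matrix $P_t$ is chosen. It may depend on the whole history, including these pulls. Agent $v$ knows its own row and hears from $u$ if $P_t(v,u)>0$.

The network is **$\tau$-mixing** if, on every sample path, every product $P_{t+\tau-1}\cdots P_t$ has all entries at least $1/(2V)$. For a fixed matrix we have $|P^r(v,u)-1/V|\le\sigma_2^r$, so $\tau=\lceil\log(2V)/(1-\sigma_2)\rceil$ suffices. For a single agent, $\tau=1$.

An algorithm is **$\varepsilon$-stable** if, on every sample path and for all $v,t,k$,
$$e^{-\varepsilon/\sqrt t}\,x_{v,t}(k)\le x_{v,t+1}(k)\le e^{\varepsilon/\sqrt t}\,x_{v,t}(k).$$

**Notations.** A bar denotes an average over agents. Minima and inequalities of vectors are coordinatewise. The simplex is $\Delta^{K-1}$, with vertices $e_k$. The symbol $\lesssim$ hides only absolute constants.

## 4 ALGORITHM

FedCarry takes $\tau$ and a parameter $b>0$. Its regularizer and choice map are
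$$F(x)=\frac2{\sqrt V}\Big(1-\sum_k\sqrt{x_k}\Big)+b\sum_kx_k\log x_k,\qquad X(\theta)=\arg\min_{x\in\Delta^{K-1}}\{\langle x,\theta\rangle+F(x)\}.$$
We set
$$\rho=b\log K+\tau/b,\qquad \beta_t=\sqrt{t+900\rho^2}.$$
Note that $\rho^2\ge4\tau\log K\ge\tau$.

Each agent holds a cumulative estimate $L_{v,t}$ and a queue $Q_{v,t}$, both in $\mathbb R_+^K$. Its *score* is $\theta_{v,t}=L_{v,t}/\beta_t$, with $\theta_{v,t}=0$ for $t\le0$.

---
**Algorithm 1** FedCarry (at agent $v$)

Initialize $L_{v,1}=Q_{v,1}=0$. For $t=1,2,\dots$:

1. Draw $k_{v,t}$ from $x_{v,t}=X\big(\frac1\tau\sum_{s=t-\tau+1}^t\theta_{v,s}\big)$.
2. Set $\hat\ell_{v,t}(k)=\ell_{v,t}(k)\,\mathbb I(k=k_{v,t})/x_{v,t}(k)$.
3. Gossip to obtain $L'=\sum_uP_t(v,u)L_{u,t}$ and $Q'=\sum_uP_t(v,u)Q_{u,t}$.
4. Set the cap $c_{v,t}=2+(\beta_{t+1}/\beta_t-1)L'$ and the estimate $\tilde\ell_{v,t}=\min\{Q'+\hat\ell_{v,t},\,c_{v,t}\}$.
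5. Update $L_{v,t+1}=L'+\tilde\ell_{v,t}$ and $Q_{v,t+1}=Q'+\hat\ell_{v,t}-\tilde\ell_{v,t}$.

---

### 4.1 INTUITION BEHIND THE BOUNDED ESTIMATOR

The estimate $\tilde\ell_{v,t}$ is biased, but no mass is discarded. For a lone agent, a weight $1/x$ takes about $1/x$ rounds to pay, and such weights arrive at rate $x$. The mean backlog is therefore about $1/x$. This is the same order as the variance that the usual analysis already pays for.

The second term of the cap offsets the growth of $\beta_t$. An arm that is paid at the cap by every agent then has the fastest-growing average score. Its probability under the average scores cannot rise during such a period.

### 4.2 INTUITION BEHIND THE SHARED QUEUES

Gossip spreads a large weight over the network in about $\tau$ rounds, after which all $V$ agents pay it together. The backlog drops to about $\tau+1/(Vx)$, and these two terms produce the two terms of the regret. Since the increments of $L$ are bounded, gossip also keeps the agents' cumulative estimates within $O(\tau)$ of one another. The window in Step 1 smooths out jumps caused by the network.

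**Theorem 1.** *Run FedCarry on a $\tau$-mixing network. The following hold for all agents $u,v$ and all $t,T\ge1$.*

*(a) On every sample path, $\tilde\ell_{v,t}\in[0,4]^K$ and $x_{u,t}\le e^{60\tau/(b\sqrt t)}x_{v,t}$. The algorithm is $(60/b)$-stable.*

*(b) In the adversarial regime,*
$$R_T(v)\lesssim\sqrt{KT/V}+\rho\sqrt T.$$

*(c) In the stochastic regime,*
$$R_T(v)\lesssim\sum_{k\ne k^*}\frac{\log(2T)}{V\Delta_k}+\frac{\rho^2}{\Delta_{\min}},\qquad\text{and}\qquad\sup_T|R_T(u)-R_T(v)|<\infty.$$

*Each message consists of $2K$ numbers.*

**Remark 1.** The choice $b=\sqrt{\tau/\log K}$ gives $\rho^2=4\tau\log K$ and the bounds in Table 1. By part (c), each individual stochastic regret equals the group regret divided by $V$, up to an error bounded in $T$. The second stochastic terms in Table 1 are not comparable in general. When $\tau$ is of order $C_T^P$, ours can be smaller by a factor $K/\log^2K$ or larger by a factor $\log^2K$.

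**Corollary 1.** *Let $P$ be a fixed symmetric gossip matrix with $\sigma_2<1$, and let $B=\lceil\log(4V)/\sqrt{1-\sigma_2}\rceil$. An accelerated version of FedCarry, still with estimates in $[0,4]$ and messages of $2K$ numbers, has regret*
$$O\Big(\sqrt{KT/V}+\sqrt{BT\log K}\Big)\qquad\text{and}\qquad O\Big(\sum_{k\ne k^*}\frac{\log(2T)}{V\Delta_k}+\frac{B\log K}{\Delta_{\min}}\Big)$$
*in the adversarial and stochastic regimes, respectively.*

## 5 A SKETCH OF THE PROOF OF THEOREM 1

This section derives the regret bounds from one inequality. Sections 8–10 prove that inequality and the remaining claims.

Define the reference distribution $y_t=X(\bar\theta_t)$, and let $m_t=\frac1V\sum_v\hat\ell_{v,t}$ and $g_t=\frac1V\sum_v\tilde\ell_{v,t}$. Double stochasticity gives
$$\bar L_{t+1}=\bar L_t+g_t,\qquad\bar Q_{t+1}=\bar Q_t+m_t-g_t.\tag{1}$$
The key lemma controls the normalized excess backlog
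$$Z_t(k)=V\,y_t(k)\,\big(\bar Q_t(k)-10\tau\big)_+.$$

**Lemma 1.** *For all $t$, $k$ and $z>0$,*
$$\mathbb E\big[e^{Z_t(k)/12}\,\mathbb I(z<y_t(k)\le2z)\big]\le8.$$

Fix any comparator arm $k^*$. The regret of every agent against it is at most
$$S_T=\mathbb E\sum_{t=1}^T\langle y_t-e_{k^*},\bar\ell_t\rangle+\mathbb E\sum_{t=1}^T\max_v\|x_{v,t}-y_t\|_1.$$
Since $m_t$ is conditionally unbiased, we may replace $\bar\ell_t$ by $m_t$. By (1) and summation by parts,
$$\sum_{t=1}^T\langle y_t-e_{k^*},m_t\rangle=\underbrace{\sum_{t=1}^T\langle y_{t+1}-e_{k^*},g_t\rangle}_{(A)}+\underbrace{\sum_{t=1}^T\langle y_t-y_{t+1},\bar Q_t+m_t\rangle}_{(B)}+\underbrace{\langle y_{T+1}-e_{k^*},\bar Q_{T+1}\rangle}_{(C)}.$$
Term (A) is the usual regularization penalty. Term (B) is the cost of paying late, and term (C) is the cost of what remains unpaid.

Write $p_{t,k}=\mathbb Ey_t(k)$ and $p_t=\sum_{k\ne k^*}p_{t,k}$. Section 10 shows that
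$$S_T\lesssim\sum_{t=1}^T\frac1{\sqrt t}\Big(\sum_{k\ne k^*}\sqrt{\frac{p_{t,k}}V}+\rho\,p_t^{3/4}\Big)+\rho^2+\frac KV\log\Big(2+\frac{VT}K\Big).\tag{2}$$

### 5.1 ADVERSARIAL BOUND

Since $\sum_k\sqrt{p_{t,k}}\le\sqrt K$, the sum in (2) is at most $2(\sqrt{K/V}+\rho)\sqrt T$. If $T\ge\max\{\rho^2,K/V\}$, the other terms are at most of this order, because $\log(2+w)\le2\sqrt w$ for $w\ge1$. Otherwise $S_T\le3T\le3(\sqrt{K/V}+\rho)\sqrt T$.

### 5.2 STOCHASTIC BOUND

Here $S_T\ge\sum_{t,k}\Delta_kp_{t,k}\ge\Delta_{\min}\sum_tp_t$. Write $S_T=2S_T-S_T$, bound $2S_T$ by (2), and subtract half of each lower bound. For an absolute constant $C$, the resulting summands satisfy
$$C\sqrt{\frac{p_{t,k}}{Vt}}-\frac{\Delta_kp_{t,k}}2\lesssim\frac1{Vt\Delta_k},\qquad\frac{C\rho\,p_t^{3/4}}{\sqrt t}-\frac{\Delta_{\min}p_t}2\lesssim\min\Big\{\frac\rho{\sqrt t},\frac{\rho^4}{\Delta_{\min}^3t^2}\Big\}.$$
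The first gives the logarithmic term. The second sums to $O(\rho^2/\Delta_{\min})$, by splitting at $t=\rho^2/\Delta_{\min}^2$.

Finally, $\frac KV\log(2+VT/K)\le\frac KV\log(2T)+1$ and $K\le2\sum_{k\ne k^*}1/\Delta_k$. So the last two terms of (2) are absorbed.

## 6 LOWER BOUNDS

The trade-off between stability and adversarial regret in Theorem 1 is optimal.

**Theorem 2.** *Let $V\ge2$, or $V=\tau=1$. For every $\varepsilon>0$ and $T\ge1$, the minimax value of $\max_vR_T(v)$ over $\varepsilon$-stable algorithms, against adversarial losses and $\tau$-mixing networks, is*
$$\Theta\Big(\min\Big\{T,\ \sqrt{KT/V}+\sqrt{\tau T\log K}+\frac{\sqrt T\log K}\varepsilon\Big\}\Big).$$

In particular, one agent can have regret $O(\sqrt{KT})$ while no log-probability ever moves by more than $O(\log K/\sqrt{Kt})$.

This requires continuing to charge an arm after it has been pulled. Call a single-agent algorithm *pull-local* if $x_1$ is uniform and $x_{t+1}(k)\ge\min\{x_t(k),1/K\}$ whenever $k\ne k_t$.

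**Proposition 1.** *On every stochastic instance, an $\varepsilon$-stable pull-local algorithm satisfies*
$$\limsup_{T\to\infty}\frac{R_T}{\sqrt T}\ge\frac{(K-1)\Delta_{\min}}\varepsilon.$$
*FTRL is pull-local if its estimates are nonnegative and supported on the pulled arm, and its regularizer combines negative entropy, negative Tsallis entropies and the log-barrier with nonnegative, nondecreasing coefficients common to all arms.*

Both results are proved in Section 12.

## 7 CONCLUSION

Loss estimates in $[0,4]$ suffice for BOBW federated bandits. They give the best possible trade-off between adversarial regret and pathwise stability. FedCarry needs an upper bound on $\tau$, and we do not claim that its term $\rho^2/\Delta_{\min}$ is optimal. We also make no privacy claim, since neighbors may infer observations from the queues.

## REFERENCES

Anonymous. A near-optimal best-of-both-worlds algorithm for federated bandits. Manuscript.

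P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

S. Bubeck, M. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.

G. Cybenko. Dynamic load balancing for distributed memory multiprocessors. *J. Parallel Distrib. Comput.*, 1989.

B. Elesedy and M. Hutter. U-Clip: On-average unbiased stochastic gradient clipping. Preprint, 2023.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.

D. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*, 1952.

S. Masoudian, J. Zimmert, and Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. *NeurIPS*, 2022.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

H. Qiu, M. Zhang, and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. arXiv:2602.06404, 2026.

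K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.

M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.

J. Yi and M. Vojnović. Doubly adversarial federated bandits. *ICML*, 2023.

H. Zhang, X. Wang, H.-X. Chen, H. Qiu, L. Yang, and Y. Gao. Near-optimal regret bounds for federated multi-armed bandits with fully distributed communication. *UAI*, 2025.

Z. Zhu, J. Zhu, J. Liu, and Y. Liu. Federated bandit: A gossiping approach. *Proc. ACM Meas. Anal. Comput. Syst.*, 2021.

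J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## 8 AUXILIARY LEMMAS

Let $h(z)=\min\{z/b,\,2\sqrt V z^{3/2}\}$. Call arm $k$ *saturated* in round $t$ if $\tilde\ell_{v,t}(k)=c_{v,t}(k)$ for every agent $v$.

**Lemma 2.** *Let $x=X(\theta)$ and $x'=X(\theta')$, where $\|\theta'-\theta\|_\infty\le\delta$. For every $k$:*

1. *$|\log(x'_k/x_k)|\le2\delta/b$.*
2. *$x_k-x'_k\le2\delta\,h(x_k)$.*
3. *If $k$ maximizes $\theta'_j-\theta_j$ over $j$, then $x'_k\le x_k$.*
4. *If $\theta\ge0$, then $x_k^{-1/2}\le\sqrt K+\sqrt V\theta_k$.*

*Proof.* Let $f(z)=-2\sqrt{z/V}+bz\log z$. Since $f'(0+)=-\infty$, the minimizers are interior. Thus $f'(x_k)=\mu-\theta_k$ and $f'(x'_k)=\mu'-\theta'_k$ for some scalars $\mu,\mu'$.

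Both vectors sum to one and $f'$ is strictly increasing. Hence $\mu'-\mu$ lies between the smallest and largest coordinates of $\theta'-\theta$. This gives item 3 and $|f'(x'_k)-f'(x_k)|\le2\delta$.

Item 1 follows from $f''(z)\ge b/z$. Item 2 follows because $f''$ is decreasing and $1/f''\le h$. For item 4, let $j$ be the most probable arm. Then
$$\theta_k\ge\theta_k-\theta_j=f'(x_j)-f'(x_k)\ge V^{-1/2}\big(x_k^{-1/2}-\sqrt K\big).\qquad\square$$

**Lemma 3.** *Theorem 1(a) holds. Moreover, on every sample path,*
$$\|\bar\theta_{t+1}-\bar\theta_t\|_\infty\le\frac2{\beta_{t+1}},\qquad\Big|\log\frac{y_{t+1}(k)}{y_t(k)}\Big|\le\frac1{7\tau},\qquad\Big|\log\frac{x_{v,t}(k)}{y_t(k)}\Big|\le\frac{30\tau}{b\beta_t}\le1.\tag{3}$$
*If $k$ is saturated in round $t$, then $g_t(k)\ge2$ and $y_{t+1}(k)\le y_t(k)$.*

*Proof.* We have $0\le\beta_{t+1}/\beta_t-1\le1/(2t)$. Induction on $t$ gives
$$Q_{v,t}\ge0,\qquad0\le L_{v,t}\le4(t-1),\qquad2\le c_{v,t}\le4,\qquad0\le\tilde\ell_{v,t}\le c_{v,t}.$$
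By the definition of the cap,
$$\theta_{v,t+1}-\sum_uP_t(v,u)\theta_{u,t}=\frac{2-(c_{v,t}-\tilde\ell_{v,t})}{\beta_{t+1}}.$$
Averaging over $v$ gives the first bound in (3). The second follows from Lemma 2(1) and $b\beta_t\ge30\tau$. A saturated arm has $g_t(k)\ge2$, and its average score has the largest possible increment $2/\beta_{t+1}$. So Lemma 2(3) applies to it.

Define the range of a vector indexed by agents as its maximum minus its minimum. No stochastic matrix increases the range. A product of $\tau$ consecutive gossip matrices is the average of the uniform matrix and a stochastic matrix, so it at least halves the range. Unrolling the update gives
$$L_{\cdot,t}(k)=\sum_{s<t}P_{t-1}\cdots P_{s+1}\,\tilde\ell_{\cdot,s}(k).$$
This vector therefore has range at most $4\sum_{r\ge0}2^{-\lfloor r/\tau\rfloor}=8\tau$.

For $\max\{1,t-\tau\}\le s\le t$ we have $\beta_t^2\le2\beta_s^2$, and hence
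$$\|\theta_{v,s}-\bar\theta_t\|_\infty\le\frac{8\tau+2\tau}{\beta_s}\le\frac{15\tau}{\beta_t}.$$
The final bound also covers $t-\tau\le s\le0$, since then $\theta_{v,s}=\theta_{v,1}$.

The argument of $X$ in Step 1 is thus within $15\tau/\beta_t$ of $\bar\theta_t$. From round $t-1$ to round $t$ it changes by $(\theta_{v,t}-\theta_{v,t-\tau})/\tau$, whose norm is at most $30/\beta_t$. Lemma 2(1) gives all the remaining claims. $\square$

**Lemma 4.** *If $k$ is not saturated in round $s$, and $r_0=\max\{1,s-\tau+1\}$, then*
$$\bar Q_{s+1}(k)\le8\tau+\sum_{r=r_0}^sm_r(k).$$

*Proof.* By (1), it suffices to show $\bar Q_{r_0}(k)\le8\tau$. This is clear if $r_0=1$. Otherwise, iterating $Q_{\cdot,r+1}(k)\ge P_rQ_{\cdot,r}(k)-4$ gives
$$P_sQ_{\cdot,s}(k)\ge P_s\cdots P_{r_0}Q_{\cdot,r_0}(k)-4(\tau-1)\ge\tfrac12\bar Q_{r_0}(k)-4(\tau-1).$$
If $\bar Q_{r_0}(k)\ge8\tau$, every agent has $Q'(k)\ge4$ in round $s$, so $k$ is saturated. $\square$

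## 9 PROOF OF LEMMA 1

Fix $k$ and omit it from the notation. Define an auxiliary queue by
$$m_r^z=m_r\,\mathbb I(y_r\ge z/2),\qquad U_1=0,\qquad U_{r+1}=(U_r+m_r^z-2)_+.$$

**Comparison.** We claim that $y_t>z$ implies $\bar Q_t\le10\tau+U_t$.

Let $s$ be the last round before $t$ in which the arm is not saturated, with $s=0$ if there is none. Let $r_0=\max\{1,s-\tau+1\}$. Lemma 3 gives $y_{s+1}\ge\dots\ge y_t>z$. By (3), we also have $y_r\ge e^{-1/7}y_{s+1}>z/2$ for $r_0\le r\le s$. Hence $m_r=m_r^z$ for all $r_0\le r<t$.

The bound of Lemma 4 holds trivially when $s=0$. Since $g_r\ge2$ in saturated rounds,
$$\bar Q_t\le8\tau+\sum_{r=r_0}^sm_r+\sum_{r=s+1}^{t-1}(m_r-2)\le10\tau+\sum_{r=r_0}^{t-1}(m_r^z-2)\le10\tau+U_t.$$

**Exponential moment.** Put $\lambda=Vz/6$. Condition on the history before round $r$ and on the losses of round $r$. The variables $\hat\ell_{v,r}$ are then independent across agents, with means at most one.

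If $y_r\ge z/2$, then (3) gives $x_{v,r}\ge z/6$, so $\lambda\hat\ell_{v,r}/V\in[0,1]$. Since $e^w\le1+(e-1)w$ on $[0,1]$, the conditional expectation of $e^{\lambda m_r^z}$ is at most
$$\big(1+(e-1)\lambda/V\big)^V\le e^{7\lambda/4}.$$
This bound also holds if $y_r<z/2$, since then $m_r^z=0$.

For $w\ge-2$ we have $e^{\lambda w_+}\le e^{\lambda w}+1-e^{-2\lambda}$. Also $1-e^{-2\lambda}\le8(1-e^{-\lambda/4})$. Therefore
$$\mathbb Ee^{\lambda U_{r+1}}\le e^{-\lambda/4}\,\mathbb Ee^{\lambda U_r}+8(1-e^{-\lambda/4}),$$
and induction gives $\mathbb Ee^{\lambda U_t}\le8$.

On the event $z<y_t\le2z$, the comparison gives $Z_t\le2VzU_t=12\lambda U_t$. This proves the lemma. $\square$

## 10 PROOF OF THEOREM 1

It remains to prove (2) and the second claim of part (c). Write $w_t=1-y_t(k^*)$, so that $p_t=\mathbb Ew_t$.

### 10.1 MOMENTS OF THE BACKLOG

**Lemma 5.** *For all $t,k,T$,*
$$\mathbb E\big[\sqrt{y_t(k)}\,Z_t(k)\big]\lesssim\sqrt{p_{t,k}},\qquad\mathbb E\big[y_t(k)Z_t(k)^2\big]\lesssim1,\qquad\sum_k\mathbb EZ_{T+1}(k)\lesssim K\log\Big(2+\frac{VT}K\Big).$$

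*Proof.* Abbreviate $y=y_t(k)$, $Z=Z_t(k)$ and $p=p_{t,k}$. For $j\ge0$, let $E_j$ be the event $2^{-j-1}<y\le2^{-j}$.

Lemma 1 gives $\mathbb E[Z^2\mathbb I(E_j)]\lesssim1$ and $\mathbb E[Z^4\mathbb I(E_j)]\lesssim1$. Summing the former with weights $2^{-j}$ proves the second claim. By the inequalities of Hölder and Markov,
$$\mathbb E[Z\,\mathbb I(E_j)]\lesssim\mathbb P(E_j)^{3/4}\lesssim\min\{1,2^jp\}^{3/4}.\tag{4}$$
The first claim follows:
$$\mathbb E[\sqrt yZ]\lesssim\sum_{2^j\le1/p}2^{j/4}p^{3/4}+\sum_{2^j>1/p}2^{-j/2}\lesssim\sqrt p.$$

For the third claim, note that $0\le\bar\theta_{T+1}\le4\sqrt T$. Lemma 2(4) gives $y_{T+1}(k)\ge1/N$, where $N=2K+32VT$. So only the events with $2^j\le N$ can occur, and summing (4) gives
$$\mathbb EZ_{T+1}(k)\lesssim1+\log(Np_{T+1,k}).$$
By concavity of the logarithm, the right-hand sides sum to at most $K(1+\log(N/K))$. $\square$

### 10.2 BOUNDING (A)

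The point $y_t$ minimizes $G_t(x)=\langle x,\bar L_t\rangle+\beta_tF(x)$. Hence
$$G_{t+1}(y_{t+1})-G_t(y_t)\ge\langle y_{t+1},g_t\rangle+(\beta_{t+1}-\beta_t)F(y_{t+1}).$$
Sum over $t$ and use $G_{T+1}(y_{T+1})\le G_{T+1}(e_{k^*})=\bar L_{T+1}(k^*)$. Since $F\le0$ and $\beta_t-\beta_{t-1}\le1/\sqrt t$,
$$(A)\le\beta_1|F(y_1)|+\sum_{t=2}^{T+1}\frac{|F(y_t)|}{\sqrt t}.$$
We have $|F|\le2\sqrt{K/V}+\rho$ and $\beta_1\le31\rho$. So the first term and the term $t=T+1$ total $O(\rho^2+K/V)$.

The entropy of $y_t$ is at most $w_t\log(eK/w_t)\lesssim w_t^{3/4}\log K$. Jensen's inequality therefore gives
$$\mathbb E|F(y_t)|\lesssim\sum_{k\ne k^*}\sqrt{p_{t,k}/V}+\rho\,p_t^{3/4}.$$

### 10.3 BOUNDING (B)

By Lemma 2(2) and (3), every arm satisfies
$$y_t(k)-y_{t+1}(k)\le\frac4{\sqrt t}\,h(y_t(k)).\tag{5}$$
The right side is determined before round $t$. The conditional mean of $m_t(k)$ is at most one, and $\bar Q_t(k)\le10\tau+Z_t(k)/(Vy_t(k))$. By Lemma 5, the expected contribution of an arm $k\ne k^*$ in round $t$ is at most
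$$\frac4{\sqrt t}\,\mathbb E\Big[h(y_t(k))\Big(11\tau+\frac{Z_t(k)}{Vy_t(k)}\Big)\Big]\lesssim\frac1{\sqrt t}\Big(\frac\tau b\,p_{t,k}+\sqrt{\frac{p_{t,k}}V}\Big).$$

The decrease of $k^*$ equals the total increase of the other arms. Apply Lemma 2(2) in the reverse direction, and use $y_{t+1}\le2y_t$, to get
$$y_t(k^*)-y_{t+1}(k^*)\le\frac4{\sqrt t}\sum_{k\ne k^*}h(2y_t(k))\le\frac{12}{\sqrt t}\,h(w_t).$$
Together with (5), this bounds the decrease by $12H_t/\sqrt t$, where $H_t=h(\min\{y_t(k^*),w_t\})$. Since $y_t(k^*)+w_t=1$,
$$H_t\le\frac{w_t}b,\qquad\frac{H_t}{y_t(k^*)}\le2\sqrt{2V\,w_t\,y_t(k^*)}.$$
By Cauchy–Schwarz and Lemma 5, the expected contribution of $k^*$ is, up to a constant, at most
$$\frac1{\sqrt t}\Big(\frac\tau b\,p_t+\sqrt{\frac{p_t\,\mathbb E[y_t(k^*)Z_t(k^*)^2]}V}\Big)\lesssim\frac1{\sqrt t}\Big(\frac\tau b\,p_t+\sum_{k\ne k^*}\sqrt{\frac{p_{t,k}}V}\Big).$$

### 10.4 BOUNDING (C) AND THE DISAGREEMENT

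Since $\bar Q_{T+1}\ge0$, Lemma 5 gives
$$\mathbb E[(C)]\le10\tau+\frac1V\sum_k\mathbb EZ_{T+1}(k)\lesssim\rho^2+\frac KV\log\Big(2+\frac{VT}K\Big).$$
By (3),
$$|x_{v,t}(k)-y_t(k)|\lesssim\frac\tau{b\sqrt t}\,y_t(k).\tag{6}$$
It follows that
$$\|x_{v,t}-y_t\|_1\le2\sum_{k\ne k^*}|x_{v,t}(k)-y_t(k)|\lesssim\frac{\tau w_t}{b\sqrt t}.$$
Adding these bounds and using $\tau p_t/b\le\rho\,p_t^{3/4}$ proves (2).

Finally, in the stochastic regime put $r_t=\sum_k\Delta_kp_{t,k}$. By (6),
$$|R_T(u)-R_T(v)|\lesssim\frac\tau b\sum_{t\ge1}\frac{r_t}{\sqrt t}.$$
By Section 5.2, the partial sums $\sum_{t\le T}r_t\le S_T$ grow at most logarithmically. The series therefore converges, by summation by parts. $\square$

## 11 PROOF OF COROLLARY 1

We use Chebyshev acceleration (Scaman et al., 2017) within blocks, following the blocking idea in Qiu et al. (2026).

Let $\mathsf T_B$ be the Chebyshev polynomial of degree $B$, and put $W=\mathsf T_B(P/\sigma_2)/\mathsf T_B(1/\sigma_2)$. If $\sigma_2=0$, put $W=P$. Multiplication by $W$ takes $B$ gossip steps. The matrix is symmetric, its rows sum to one, and
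$$|W(v,u)-1/V|\le2e^{-B\operatorname{arcosh}(1/\sigma_2)}\le2e^{-B\sqrt{1-\sigma_2}}\le\frac1{2V}.$$

Treat a block of $B$ rounds as one round for $VB$ virtual agents. Virtual agent $(v,i)$ makes the $i$-th pull of agent $v$ in each block. Give the virtual network the matrix with entries $W(v,u)/B$. It is doubly stochastic and $1$-mixing.

Run FedCarry on this network with $b=1/\sqrt{\log K}$. Step 3 involves only vectors known at the start of the block. Each real agent can therefore average its copies' vectors and apply $W$ during the block.

The virtual average loss is the block average of $\bar\ell_t$. So the real regret over $n=\lfloor T/B\rfloor$ complete blocks is at most $B$ times the virtual quantity $S_n$. The remaining rounds cost at most $\min\{B,T\}$. Substituting $VB$ agents and $\rho^2=4\log K$ into the bounds on $S_n$ from Section 5 proves both claims. $\square$

## 12 PROOFS OF THE LOWER BOUNDS

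### 12.1 PROOF OF THEOREM 2

For the upper bound, use $R_T(v)\le T$ and Theorem 1 with $b=\max\{\sqrt{\tau/\log K},\,60/\varepsilon\}$.

For the lower bound, we treat the three terms separately for agent 1. The first two arguments are standard (Auer et al., 2002; Weinberger & Ordentlich, 2002). They use random losses, and some realization attains at least the average regret.

**Exploration.** Let $\delta=\frac15\min\{1,\sqrt{K/(VT)}\}$. Under $\mathbb P_0$, all losses are independent Bernoulli$(1/2)$ variables. Under $\mathbb P_j$, arm $j$ instead has mean $1/2-\delta$ at every agent.

The divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ of the joint observations is at most $3\delta^2$ times the expected total number of pulls of $j$ under $\mathbb P_0$. Its average over $j$ is at most $3\delta^2VT/K$. By Pinsker's and Jensen's inequalities, the expected fraction of rounds in which agent 1 pulls $j$ under $\mathbb P_j$, averaged over $j$, is at most
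$$\frac1K+\sqrt{\frac{3\delta^2VT}{2K}}\le\frac34.$$
Some $j$ therefore gives regret at least $\delta T/4$.

**Communication.** For $V=\tau=1$ this term is dominated by the previous one, so let $V\ge2$. Take $P_t$ to be the uniform matrix when $\tau$ divides $t$, and the identity otherwise.

Put $\tau'=\min\{\tau,T\}$, $n=\lfloor T/\tau'\rfloor$ and $d=\min\{n,\lfloor\log_2K\rfloor\}$. Label the arms by vectors $s\in\{\pm1\}^d$, using every label. From the first $n$ blocks of length $\tau'$, form $d$ groups of $\lfloor n/d\rfloor$ blocks.

For block $j$ in group $i$, draw an independent uniform sign $\xi_j$. Throughout that block, every agent except agent 1 has loss $(1-s_i\xi_j)/2$ on arms labelled $s$. All other losses are zero.

Agent 1 learns nothing about $\xi_j$ until the block ends. The best arm matches the sign of each group's sum. By Khintchine's inequality, the expected regret is at least
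$$\frac{\tau'}4\,d\sqrt{\lfloor n/d\rfloor/2}\gtrsim\min\{T,\sqrt{\tau T\log K}\}.$$

**Stability.** Set all losses to zero before round $t_1=\lfloor T/2\rfloor+1$. Choose $j$ with $\mathbb Ex_{1,t_1}(j)\le1/K$. From then on, at all agents, give $j$ loss zero and every other arm loss one.

For $0\le i\le\sqrt T\log K/(3\varepsilon)$, stability implies
$$\mathbb Ex_{1,t_1+i}(j)\le K^{-1}e^{i\varepsilon\sqrt{2/T}}\le K^{-1/2}\le3/4.$$
The regret is therefore at least $\frac14\min\{T/2,\sqrt T\log K/(3\varepsilon)\}$. This argument also applies with full information. $\square$

### 12.2 PROOF OF PROPOSITION 1

The quantity $\min\{x_t(k),1/K\}$ decreases only when $k$ is pulled. Stability then gives
$$x_t(k)\ge\frac1K\exp\Big(-\varepsilon\sum_{s<t}\frac{\mathbb I(k_s=k)}{\sqrt s}\Big).$$
Let $a_t$ be the average of $\mathbb Ex_t(k)$ over the suboptimal arms, and let $n_T=\sum_{t\le T}a_t$. By Jensen's inequality,
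$$a_t\ge\frac1K\exp\Big(-\varepsilon\sum_{s<t}\frac{a_s}{\sqrt s}\Big).$$

Suppose that $n_T\le c\sqrt T$ for all large $T$, with $c<1/\varepsilon$. Summation by parts gives $\sum_{s<t}a_s/\sqrt s\le\frac c2\log t+O(1)$. Then $a_t=\Omega(t^{-c\varepsilon/2})$, so $n_T/\sqrt T\to\infty$, a contradiction. Since $R_T\ge(K-1)\Delta_{\min}n_T$, the first claim follows.

For the second claim, split an FTRL update into two steps. The first adds a nonnegative loss to the pulled arm. By the optimality condition used in Lemma 2, this lowers no other probability.

The second step moves the coordinate regularizer along $f+\lambda g$ for $\lambda\in[0,1]$. Here $f$ and $g$ are nonnegative combinations of $z\log z-z$, $-z^\alpha$ with $0<\alpha<1$, and $-\log z$. Put $\psi=-g'$ and $\omega_j=1/(f''+\lambda g'')(x_j)$. Differentiating the optimality condition gives
$$\frac{dx_k}{d\lambda}=\omega_k\Big(\psi(x_k)-\frac{\sum_j\omega_j\psi(x_j)}{\sum_j\omega_j}\Big).$$
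The ratio $\omega_j/x_j$ is nondecreasing in $x_j$, the function $\psi$ is nonincreasing, and $z\psi(z)$ is concave. Chebyshev's sum inequality and Jensen's inequality give
$$\frac{\sum_j\omega_j\psi(x_j)}{\sum_j\omega_j}\le\sum_jx_j\psi(x_j)\le\psi(1/K).$$
Thus $dx_k/d\lambda\ge0$ whenever $x_k\le1/K$, and the algorithm is pull-local. $\square$
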